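# CRITICAL STEPSIZES FOR ASYNCHRONOUS Q-LEARNING WITH AVERAGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous relative value iteration (RVI) Q-learning is known to converge when its stepsize diminishes suitably and its components are updated evenly. This paper examines how far the first requirement can be relaxed when all components are updated equally often. We show that no constant stepsize is safe. For each $\gamma\in(0,1]$ there is a problem with two states, four state-action pairs, and positive transition probabilities on which, with a standard offset and suitable initial values, the expected norm of the iterates grows exponentially. This happens under both cyclic and uniformly random updates. For cyclic updates and $\gamma\le1/2$, a unichain variant diverges with probability one. We also locate the threshold. Over communicating problems with at most $N$ pairs ($N\ge4$ fixed), diameter at most $D$, and concave offsets with a fixed Lipschitz bound, the critical stepsize for boundedness in mean is, up to logarithmic factors, $D^{-2/3}$ for updates in sweeps and $D^{-1}$ for uniformly random updates.

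**Key words.** Q-learning, average cost control, relative value iteration, asynchronous stochastic approximation, constant stepsize, stability

**AMS subject classifications.** 93E20, 62L20, 90C40

## 1. Introduction.

Q-learning for discounted cost keeps its iterates bounded for any stepsizes in $(0,1]$ and any order of updates. For average cost, boundedness has to be enforced. The RVI Q-learning algorithm of Abounadi, Bertsekas, and Borkar [1] does so by subtracting a scalar offset $f(Q)$ in every update. Those authors recall, citing [3], that RVI can fail when run asynchronously, and they show that a diminishing stepsize overcomes the difficulty if the updates are evenly distributed. Yu, Wan, and Sutton [17] supplied a full proof of the asynchronous stability theorem behind this result, and Wan, Yu, and Sutton [16] extended it to weakly communicating problems.

Such algorithms are often run with a constant stepsize (see, e.g., Wan, Naik, and Sutton [15]), and one would like to know how small it must be. For uniformly random updates, the theory of Borkar and Meyn [4] gives stability below an unspecified threshold that depends on the problem. Kar et al. [11] obtain bounds that are explicit in the diameter, but for the synchronous algorithm with diminishing stepsizes. The closest negative results concern unequal update frequencies. Antrobius and Zhang [2] show that these can destabilize the limiting ODE of differential temporal difference learning, and Chen and Nanda [9] show that they can lead a related algorithm to the wrong limit. With equal frequencies the ODE is the stable one studied in [1], so these obstructions disappear.

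We show that the algorithm can nevertheless diverge, however small the constant stepsize $\gamma$ is, on a two-state problem chosen according to $\gamma$. The mechanism is as follows. Sampling makes the offset fluctuate by about $\sqrt\gamma\,\|Q\|$. Two nearly tied actions receive these fluctuations at different times, so their Q-factors separate, by about $\gamma\|Q\|$ under random updates and $\gamma^{3/2}\|Q\|$ under cyclic updates. Minimization turns the separation into a downward drift, which a state with a single action does not share. The gap between the two states then widens, and this increases the fluctuations. The opposing force has order $\|Q\|/D$, where $D$ is the diameter. Bias due to optimizing over noisy estimates is familiar from Thrun and Schwartz [13], and Zhang et al. [18] quantify it for contractive iterations with constant stepsize. Here it feeds back on its own source and produces exponential growth.

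This account suggests the thresholds $D^{-1}$ and $D^{-2/3}$. We prove that both are correct, up to logarithmic factors, for boundedness in mean over communicating problems of bounded size with concave Lipschitz offsets. In the worst case, therefore, sweeps in any order tolerate a larger stepsize than random selection. We also show that stepsizes $k^{-t}$ in the $k$th round can produce an expected overshoot that is exponential in a power of $D$, when $t<1/2$ for random updates and $t<2/5$ for cyclic updates.

Section 2 describes the algorithm and the update schedules. Section 3 constructs the example and proves divergence. Section 4 proves the matching boundedness theorem, and section 5 lists some open questions. The probabilistic inequalities that we use are stated in the Appendix.

## 2. RVI Q-learning with a constant stepsize.

**2.1. Preliminaries.** Let $S$ be a finite state space with at least two states, and let $A(i)$ be the finite set of actions available at $i$. (In [1] all states have the same actions; see the remarks after Theorem 3.5.) Let $U$ be the set of state-action pairs, and let $N=|U|$. The pair $u$ leads to state $j$ with probability $p(u,j)$, at cost $g(u,j)$.

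The diameter $D\ge1$ is the maximum, over states $i\ne j$, of the least expected time in which a policy can reach $j$ from $i$ [10]. It is finite exactly when the problem is communicating.

We write $\|\cdot\|$ for the max-norm, $\operatorname{sp}(x)=\max_ux(u)-\min_ux(u)$ for the span, $e$ for the vector of ones, and $e_u$ for the unit vectors. For real $x$, we put $x^\pm=\max(\pm x,0)$.

**2.2. The algorithm.** At time $n$ a pair $Y_n$ is selected. A state $\xi_n$ is then drawn whose conditional law, given $Y_n$ and the past, is $p(Y_n,\cdot)$. The update is

$$
Q^{n+1}=Q^n+\gamma\,\delta_n e_{Y_n},\qquad 
\delta_n=g(Y_n,\xi_n)+\min_bQ^n(\xi_n,b)-f(Q^n)-Q^n(Y_n),\tag{2.1}
$$

where $0<\gamma\le1$ and $Q^0$ is deterministic.

ASSUMPTION 2.1. *The offset $f$ is concave and $L$-Lipschitz, $f(0)=0$, and $f(Q+ce)=f(Q)+c$ for all real $c$.*

This is the assumption of [1] with concavity added. It covers the three offsets proposed there: a fixed entry of $Q$, the least entry at a fixed state, and the mean of all entries.

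The updates $kN,\dots,kN+N-1$ form the $k$th *round*. We consider two kinds of schedule.

(R) *Random updates.* Each $Y_n$ is uniform on $U$ and independent of the past.

(S) *Sweeps.* Each pair is updated exactly once per round, in an order that may be random and may depend on the past. The schedule is *cyclic* if the order is always the same.

In both cases every pair has frequency $1/N$. We set

$$q=1\ \text{ for (R)},\qquad q=3/2\ \text{ for (S)}.$$

The associated ODE is a time-scaled version of $\dot Q=h(Q)$, where

$$
h(Q)=TQ-f(Q)e-Q,\qquad (TQ)(u)=\sum_jp(u,j)\Big(g(u,j)+\min_bQ(j,b)\Big).
$$

For unichain problems with a common recurrent state, this ODE is globally asymptotically stable [1, Theorem 3.4].

## 3. Divergence of RVI Q-learning.

**3.1. Drift analysis.** There are two states, $s$ and $s'$. State $s'$ has one action, labeled pair $0$. State $s$ has three, labeled pairs $1,2,3$. Define

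$$
p_\eta(0,s)=\eta,\qquad p_\eta(1,s)=p_\eta(2,s)=1,\qquad p_\eta(3,s)=\tfrac12 .
$$

For $0<\eta\le1/2$ this problem is unichain, $s$ is recurrent under every policy, and $D=1/\eta$. Call a kernel $p$ *$\eta$-close* if $|p(u,s)-p_0(u,s)|\le\eta$ for all $u$. Besides $p_\eta$, the $\eta$-close kernels include some of diameter $1/\eta$ whose entries are all positive.

In this section the schedule is either (R) or cyclic in the order $0,1,2,3$. We write $Q_u$ for $Q(u)$ and take

$$
f(Q)=\sum_uw_uQ_u,\qquad w_u\ge0,\quad\sum_uw_u=1,\quad w_3\ge\tfrac14 .\tag{3.1}
$$

This includes $f(Q)=Q_3$ and the mean of all entries. The letters $c,C$ denote positive absolute constants that may change from line to line. Define

$$
V=\min(Q_1,Q_2,Q_3),\qquad \lambda=f(Q),\qquad \Delta=Q_0-\tfrac12(Q_1+Q_2),
$$
$$
a=(Q_1-V)+(Q_2-V),\qquad \varepsilon=|\lambda|+a .
$$

A subscript $n$ on these quantities means evaluation at $Q^n$.

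Let $m=\lceil1/\gamma\rceil$, and call $16m$ consecutive updates a *block*. For fixed $(Y_n,\xi_n)$, the update is $(1+\gamma)$-Lipschitz in $Q^n$. Hence

$$
\|Q^n\|\le C(\|Q^0\|+\|g\|),\qquad n\le16m.\tag{3.2}
$$

In the next three lemmas, $p=p_0$ and $g=0$. The iteration is then positively homogeneous, so we may take $\|Q^0\|=1$ in the proofs. We first show that sampling keeps $\varepsilon$ away from zero.

LEMMA 3.1. *For either schedule,*
$$J:=\gamma\sum_{n<8m}E\varepsilon_n\ge c\sqrt\gamma\,\|Q^0\|.$$

*Proof.* Define $\hat Q$ by $\hat Q_0=Q^0_0$, $\hat Q_1=\hat Q_2=Q^0_1$, and $f(\hat Q)=0$. Then $\|\hat Q\|\le3$.

An update of pair $0$ or $1$ has size at most $\gamma\varepsilon_n$. Thus $E|Q^n_u-\hat Q_u|\le J$ for $u=0,1$ and $n\le8m$. Also, $|Q_2-Q_1|$, $|V-Q_1|$, and $|f(Q-\hat Q)|$ are at most $\varepsilon$. Since $w_3\ge1/4$, it follows that

$$
\gamma\sum_{n<8m}E\big[\|Q^n-\hat Q\|+|V_n-\hat Q_1|\big]\le CJ.\tag{3.3}
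$$

We have $\gamma\sum_{n<8m}\|Q^n\|\ge c$. For $\gamma>1/6$ the first term suffices, and otherwise we use $\|Q^n\|\ge(1-3\gamma)^n$. By (3.3), either $J\ge c$ and we are done, or $\|\hat Q\|\ge c$. Assume the latter. Because $f(\hat Q)=0$, we have $\operatorname{sp}(\hat Q)\ge\|\hat Q\|$. Hence one of $\hat Q_1-\hat Q_3$ and $\hat Q_0-\hat Q_3$ has modulus at least $c$.

Set $\chi_n=0$ if $Y_n\ne3$. If $Y_n=3$, let $\chi_n$ be the first or the second of these two numbers according as $\xi_n=s$ or $s'$. Put

$$X_k=Q^0_3-\hat Q_3+\gamma\sum_{n<4k}\chi_n .$$

Comparing with (2.1) and using (3.3), we get $E|Q_3^{4k}-\hat Q_3-X_k|\le CJ$ for $k<2m$. A second use of (3.3) gives $\gamma\sum_{k<2m}E|X_k|\le CJ$.

Now $X_k/\gamma$ is a random walk whose i.i.d. steps are bounded by $C$ and have second moment at least $c$. A sum $\Sigma$ of $m$ such steps satisfies $E\Sigma^2\ge cm$ and

$$E\Sigma^4\le C\big(m^2+(E\Sigma)^4\big)\le C(E\Sigma^2)^2 .$$

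By (A.1), $E|\Sigma|\ge c\sqrt m$. Thus $E|X_k|+E|X_{k+m}|\ge c\sqrt\gamma$. Summing over $k<m$ proves the claim. □

The next two lemmas convert these fluctuations into a drift.

LEMMA 3.2. *Under* (R), $E\Delta_{16m}\ge\Delta_0+c\gamma\|Q^0\|$.

*Proof.* Let $d=Q_1-Q_2$, so that $|d|\le a$. Averaging (2.1) over $Y_n$ shows that the conditional mean increments of $\Delta_n$ and $d_n$ are $\gamma a_n/8$ and $-\gamma d_n/4$. It therefore suffices to prove

$$J':=\gamma\sum_{n<16m}Ea_n\ge c\gamma .$$

By Lemma 3.1 we may assume $J'\le J/6$. Consider the martingale

$$M_n=d_n-d_0+\frac\gamma4\sum_{k<n}d_k,$$

and let $Z=\sum_{n<8m}|M_{n+1}-M_n|$. When $Y_n=1$, we have $|M_{n+1}-M_n|\ge\gamma(\varepsilon_n-3a_n)$. Hence

$$EZ\ge(J-3J')/4\ge c\sqrt\gamma.$$

The variable $Z$ is a function of $8m$ independent inputs, each consisting of $Y_n$ and a fair coin. Changing one input changes the later iterates by at most $C\gamma$. It thus changes one term of $Z$ by at most $C\gamma$ and each other term by at most $C\gamma^2$. By (A.2), $\operatorname{Var}Z\le C\gamma$, and (A.1) gives $P(Z\ge c\sqrt\gamma)\ge c$.

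The square function of $M_0,\dots,M_{8m}$ is at least $Z/\sqrt{8m}$. By (A.3), $E|M_{8m}|\ge c\gamma$. Since $|d_0|=|E(M_n+d_0)|$, we obtain for $8m\le n<16m$

$$
c\gamma\le E|M_n|\le2E|M_n+d_0|\le2Ea_n+J'/2 .
$$

Multiplying by $\gamma$ and summing over these $n$ gives $J'\ge c\gamma$. □

For the cyclic schedule we correct $\Delta$ slightly. Put

$$
\theta=1-(1-\gamma w_0)(1-\gamma w_1/2),\qquad \Gamma=\Delta+(\gamma/128-\theta)Q_0 .
$$

Under (R) we put $\Gamma=\Delta$. In both cases $\Gamma$ is linear and $|\Gamma|\le C\|Q\|$.

LEMMA 3.3. *Under the cyclic schedule,* $E\Gamma_{16m}\ge\Gamma_0+c\gamma^{3/2}\|Q^0\|$.

*Proof.* Consider the first round. For $u=1,2$, let $b_u=Q_u^u-V_u\ge0$ be the excess of pair $u$ over the minimum when it is updated, and let $b=b_1+b_2$. The entry $Q_0$ changes by $-\gamma\lambda_0$, and $Q_u$ changes by $-\gamma(\lambda_u+b_u)$. Here

$$\lambda_1=(1-\gamma w_0)\lambda_0,\qquad \lambda_2=(1-\gamma w_1)\lambda_1-\gamma w_1b_1 .$$

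Pair $1$ sees the old value of pair $2$, so $b_1\ge Q_1^0-Q_2^0$. Pair $2$ sees the new value of pair $1$, so $b_2\ge Q_2^0-Q_1^0+\gamma\lambda_1$. Consequently

$$
b\ge\gamma\lambda_1^+,\qquad 
\Delta_4-\Delta_0=\frac\gamma2\big((1-\gamma w_1)b_1+b_2\big)-\theta\gamma\lambda_0 .\tag{3.4}
$$

Since $w_0,w_1\le3/4$, we have $b\ge\gamma\lambda_0^+/4$ and

$$
\Gamma_4-\Gamma_0\ge\frac\gamma8b-\frac{\gamma^2}{128}\lambda_0\ge\frac\gamma{16}b+\frac{\gamma^2}{128}|\lambda_0| .
$$

The first three updates move $Q$ by at most $C(|\lambda_0|+b)$. Therefore

$$
\varepsilon_0+\varepsilon_1+\varepsilon_2+\varepsilon_3\le C(|\lambda_0|+b).\tag{3.5}
$$

The same estimates hold in every round. Summing gives $\Gamma_{16m}-\Gamma_0\ge c\gamma^2\sum_{n<16m}\varepsilon_n$, and Lemma 3.1 completes the proof. □

**3.2. Growth of the iterates.** We now allow general costs and kernels.

THEOREM 3.4. *There are absolute constants $c_0,C_0,c>0$ with the following property. Let $0<\gamma\le1$, let $f$ satisfy* (3.1), *and use either schedule of this section. Let $p$ be $\eta$-close with $\eta\le c_0\gamma^q$, and let $g$ be arbitrary. If $Q^0=(0,-R,-R,-R)$ with $R>0$ and $R\ge C_0\gamma^{-q}\|g\|$, then*

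$$E\|Q^n\|\ge cR\exp(c\gamma^{q+1}n),\qquad n\ge0 .$$

*Proof.* For the moment let $Q^0$ be arbitrary. Let $\bar Q^n$ be the iteration with kernel $p_0$, zero costs, and the same initial value and schedule. Couple the samples so that $\xi_n\ne\bar\xi_n$ has conditional probability at most $\eta$. Then

$$
\|Q^{n+1}-\bar Q^{n+1}\|\le(1+\gamma)\|Q^n-\bar Q^n\|+\gamma\|g\|+2\gamma\|\bar Q^n\|\,I\{\xi_n\ne\bar\xi_n\}.
$$

By (3.2),

$$
E\|Q^n-\bar Q^n\|\le C(\eta\|Q^0\|+\|g\|),\qquad n\le16m.\tag{3.6}
$$

If $c_0$ is small, Lemmas 3.2 and 3.3 now give

$$
E\Gamma_{16m}\ge\Gamma_0+c\gamma^q\|Q^0\|-C\|g\|\ge(1+c'\gamma^q)\Gamma_0-C\|g\|,\tag{3.7}
$$

with $c'>0$ absolute.

As $Q^0$ was arbitrary, (3.7) applies conditionally to every block. For the stated initial value, $\Gamma_0=R$. Taking $C_0$ large, we obtain $E\Gamma_{16mk}\ge\frac12R(1+c'\gamma^q)^k$. This proves the claim at the ends of blocks. For other $n$, apply (3.2) between $n$ and the end of its block, and use $\|g\|\le R/C_0$. □

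The theorem covers an open set of kernels and all costs, so it does not depend on exact ties between actions. For the cyclic schedule, the growth can also be shown to occur on almost every path.

THEOREM 3.5. *There are absolute constants $c_1,c>0$ with the following property. Let $0<\gamma\le1/2$, $p=p_\eta$ with $\eta\le c_1\gamma^{3/2}$, $g=0$, $f(Q)=Q_3$, and $Q^0=(0,-1,-1,-1)$. Under the cyclic schedule,*

$$\liminf_{n\to\infty}\frac1n\log\|Q^n\|\ge c\gamma^{5/2}\quad a.s.$$

*Proof.* Consider one round, with unprimed values at its start and primed values at its end. Call the round *exceptional* if pair $0$ samples $s$. This has probability $\eta$.

Suppose $Q_0>Q_1\ge Q_2$, as is true initially. The first three updates all use the offset $\lambda=Q_3$, and $V=\min(Q_2,\lambda)$. With $\omega=(V-Q_1')^+$, we have

$$
Q_1'=(1-\gamma)Q_1+\gamma(V-\lambda),\qquad Q_2'=(1-\gamma)Q_2+\gamma(V-\omega-\lambda),
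$$
$$
Q_0'\ge(1-\gamma)Q_0+\gamma(V-\lambda),
$$

with equality in an exceptional round. Thus $Q_0>Q_1\ge Q_2$ at the start of every round. In particular, $\Delta>0$ and $Q_0-Q_2\le2\Delta$.

Write $x=Q_0$ and $r=(\Delta^2+x^2)^{1/2}$, and define

$$\Phi(\Delta,x)=\log\Delta+\frac\gamma8\operatorname{arsinh}\frac x\Delta .$$

Then

$$
\Phi\le\log(2r),\qquad \partial_x\Phi=\frac\gamma{8r},\qquad \partial_\Delta\Phi\ge\frac3{4r}.\tag{3.8}
$$

In a round that is not exceptional, (3.4) shows that $(\Delta,x)$ moves by $(\gamma b/2,-\gamma\lambda)$, where $b\ge\gamma\lambda^+$. Along this segment $r\le C\|Q\|$, and the derivative of $\Phi$ is at least

$$\frac{3\gamma b-\gamma^2\lambda}{8r}\ge\frac{\gamma b+\gamma^2|\lambda|}{8r}.$$

By (3.5), $\Phi$ increases by at least $c\gamma^2\sum\varepsilon_n/\|Q\|$, the sum being over the round.

In an exceptional round,

$$(\Delta',x')=(1-\gamma)(\Delta,x)+\big(\gamma\omega/2,\,-\gamma(\lambda-V)\big).$$

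We claim that $\gamma(\lambda-V)\le\omega+2\Delta+\gamma x^-$. This is clear if $\lambda=V$. Otherwise $V=Q_2$, and the claim follows from

$$\omega\ge\gamma\lambda-(1-\gamma)(Q_1-Q_2),\qquad Q_1-Q_2\le x-Q_2\le2\Delta.$$

By (3.8), $\Phi$ increases in the directions $(0,1)$ and $(\gamma/2,-1)$. Hence

$$
\Phi(\Delta',x')\ge\Phi\big((1-\gamma)\Delta,\ (1-\gamma)x-\gamma x^--2\Delta\big).
$$

With $t=x/\Delta$, the second argument on the right divided by the first is at least $t-t^--4$. Also, $\operatorname{arsinh}(t-t^--4)\ge\operatorname{arsinh}t-5$. So an exceptional round decreases $\Phi$ by at most $-\log(1-\gamma)+5\gamma/8\le3\gamma$.

In any round $\sum\varepsilon_n\le C\|Q\|$. Using (3.2), we conclude that the increase of $\Phi$ over a block starting at time $n_0$ is at least

$$
\Xi=c\gamma^2\sum_{n_0\le n<n_0+16m}\frac{\varepsilon_n}{\|Q^{n_0}\|}-C\gamma\,\#\{\text{exceptional rounds in the block}\}.
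$$

These variables are uniformly bounded. By Lemma 3.1 and (3.6), the conditional mean of $\Xi$ is at least $c\gamma^{3/2}-C\eta$, which is at least $c\gamma^{3/2}/2$ when $c_1$ is small. The strong law for bounded martingale differences, together with (3.8) and (3.2), gives the result. □

*Remarks.* (i) The nonzero initial value can be traded for nonzero costs. Let $\phi$ be the indicator of $s$, also viewed as the vector $(0,1,1,1)$. If $Q^n$ follows (2.1) with zero costs, then $Q^n+\phi$ follows it with costs $\phi(i)-\phi(j)+f(\phi)$ for a transition from $i$ to $j$. Both theorems therefore yield divergence from the zero vector, with costs in $[0,2]$.

(ii) Theorem 3.4 can be placed in the exact model of [1], which has a common action set and permits simultaneous updates. Give $s'$ three copies of its action, update them together, take $f(Q)=Q_3$, and let $Q_0$ denote the least of the three entries. For $p_0$ and zero costs, this minimum obeys the same recursion as before. The bound (3.6) still involves only the four entries $Q_0,\dots,Q_3$ on its right side, since a mismatched sample changes a target by $|\bar V_n-\bar Q^n_0|$. The rest of the proof is unchanged.

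The same drift limits how far the square summability of the stepsizes in [1] can be relaxed.

COROLLARY 3.6. *Let $0<t<1/(q+1)$. There are $k_0,c_t>0$, depending only on $t$, with the following property. Number the rounds from $k_0$, and use the stepsize $k^{-t}$ in round $k$. Let $f$ satisfy* (3.1), *$g=0$, and $Q^0=(0,-1,-1,-1)$. For either schedule of this section, all sufficiently small $\eta>0$, and every $\eta$-close kernel,*

$$\sup_nE\|Q^n\|\ge\exp\big(c_t\,\eta^{-(1-t(q+1))/(tq)}\big).$$

*Proof.* For a block beginning in round $k$, define $m$ and $\Gamma$ using $\gamma=k^{-t}$. Over this block, the stepsize and the coefficient of $Q_0$ in $\Gamma$ vary by at most $C/k$. The resulting error in (3.6) and (3.7) is at most $Ck^{t-1}$ times the norm at the start of the block.

Since $k^{t-1}=o(\gamma^q)$, inequality (3.7) persists with smaller constants when $k_0$ is large, as long as $k\le k_1=(c_0/\eta)^{1/(tq)}$. Multiplying over these blocks gives a growth factor of at least $\exp\big(c\sum_{k_0\le k\le k_1}k^{-t(q+1)}\big)$. □

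## 4. Boundedness of RVI Q-learning.

We return to a general communicating problem, an offset satisfying Assumption 2.1, and any schedule of type (R) or (S). Constants $c,C$ may now depend on $N$ and $L$, but on nothing else.

**4.1. Analysis without the offset.** We need two estimates. The first bounds the increments of a perturbed nonexpansive iteration. The dimension-free estimates of Bravo, Cominetti, and Pavez-Signé [7] amplify persistent errors by the square root of the horizon, which is too much for our purpose. We use instead a pigeonhole argument on the faces of the unit cube, a device familiar in the study of max-norm nonexpansive maps [12].

LEMMA 4.1. *Let $G:\mathbb R^N\to\mathbb R^N$ be nonexpansive in the max-norm. Suppose that $x^0,\dots,x^M$ satisfy $\|x^n\|\le R$, $\|x^{n+1}-x^n\|\le v$, and $\|x^{n+1}-Gx^n\|\le\delta$. Then for $0\le k<n\le M$,*

$$
\|x^n-x^k\|\le4Nv+128N^2\Big(\frac{2R}{n+k}+\delta\Big)(n-k)(1+\log M).
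$$

*Proof.* Write $\rho(k,n)=\|x^n-x^k\|$, $d=n-k$, $t=n+k$, and $\varphi(d)=d(1+\log(M/d))$. We prove by induction on $t$ that

$$
t\rho(k,n)\le4Nvt+128N^2(2R+t\delta)\varphi(d).\tag{4.1}
$$

This is immediate if $d<4N$. It is also immediate if $k<d/2$, since then $t\rho(k,n)\le4Rd$.

Otherwise let $l=\lfloor d/(4N)\rfloor\ge d/(8N)$. Among the $2N+1$ vectors $x^{n-i}-x^{k-i}$ with $i=0,l,\dots,2Nl$, two attain their norm in the same coordinate with the same sign. Call their shifts $i<j$, and note that $j\le d/2$. Exchanging endpoints in that coordinate gives

$$\rho(k-i,n-i)+\rho(k-j,n-j)\le\rho(k-j,n-i)+\rho(k-i,n-j).$$

By nonexpansiveness, each term on the left is at least $\rho(k,n)-d\delta$. The pairs on the right have lengths $d\pm(j-i)$ and a common index sum $t'\in[t-d,t)$. Therefore

$$
t\rho(k,n)\le\frac{t'}2\big[\rho(k-j,n-i)+\rho(k-i,n-j)\big]+(2R+t\delta)d .
$$

Apply the induction hypothesis to both pairs. Since

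$$
\frac{\varphi(d+j-i)+\varphi(d-j+i)}2\le\varphi(d)-\frac{(j-i)^2}{2d}\le\varphi(d)-\frac d{128N^2},
$$

we obtain (4.1). □

The second estimate concerns the random maps

$$G_n(z)=z+\gamma\Big(\min_bz(\xi_n,b)-z(Y_n)\Big)e_{Y_n}.$$

They are nonexpansive and positively homogeneous, commute with adding multiples of $e$, and keep all entries within $[\min z,\max z]$. The sampling noise may be far larger than $1/D$, so we establish their contraction directly, without comparison with an ODE.

LEMMA 4.2. *Let $\gamma\le1/(4N^2)$ and $z^{n+1}=G_n(z^n)$. Then for $K\ge1$,*

$$E\operatorname{sp}(z^{KN})^2\le32N^3D\Big(\frac1{\gamma K}+4\gamma^2\Big)\operatorname{sp}(z^0)^2.$$

*Proof.* Consider a tour that uses each pair in turn, steers optimally to the state of the next pair, and finally returns to its starting state. Its expected length is at most $2ND$. Let $\mu(u)$ be the expected number of uses of $u$ divided by the expected length, and let $\mu(j)=\sum_b\mu(j,b)$. Then

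$$\mu(u)\ge\frac1{2ND},\qquad \sum_u\mu(u)p(u,j)=\mu(j).$$

Thus $\mu$ is an invariant probability for the kernel $P(u,(j,b))=p(u,j)\mu(j,b)/\mu(j)$ on $U$.

For any partition of $U$ into two nonempty parts,

$$
\sum_{u,v\text{ in different parts}}\mu(u)P(u,v)\ge\frac1{2ND}.\tag{4.2}
$$

Indeed, if some state $j$ has pairs in both parts, every $u$ is separated from one of them, and the transitions into $j$ already give (4.2). Otherwise the partition separates whole states, and the tour crosses it at least once.

Normalize so that $0\le z^0\le1$ and $\operatorname{sp}(z^0)=1$. Put $\Psi(z)=\sum_u\mu(u)z(u)^2$. Let $V=\min_bz^n(\xi_n,b)$ and $t_n=V-z^n(Y_n)$. The square of the updated entry changes by

$$\gamma\big[V^2-z^n(Y_n)^2-(1-\gamma)t_n^2\big].$$

For each pair $v$ at state $\xi_n$, we have $V^2\le z^n(v)^2-(z^n(v)-V)^2$ and

$$(1-\gamma)t_n^2+(z^n(v)-V)^2\ge\tfrac14t_n^2+\tfrac14\big(z^n(v)-z^n(Y_n)\big)^2.$$

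Averaging over $v$ and $\xi_n$, we find that $E[\Psi(z^{n+1})-\Psi(z^n)]$ is at most

$$
\gamma E\,\mu(Y_n)\Big\{\sum_vP(Y_n,v)\big[z^n(v)^2-z^n(Y_n)^2\big]-\frac{t_n^2}4-\frac14\sum_vP(Y_n,v)\big[z^n(v)-z^n(Y_n)\big]^2\Big\}.
$$

Sum this over round $k$. Under (R), the first term contributes zero by invariance. Under (S), it would contribute zero if $z^n$ were replaced by $z^{kN}$. Each entry moves only once, so invariance bounds the error in this replacement by

$$2\gamma^2\sum_n\mu(Y_n)|t_n|\le\frac\gamma4\sum_n\mu(Y_n)t_n^2+4\gamma^3 .$$

In both cases the first two terms together contribute at most $4\gamma^3$.

For the third term, let $s_k=\operatorname{sp}(z^{kN})$. The ordered entries of $z^{kN}$ have a gap of at least $s_k/N$. During the round no entry moves by more than $N\gamma s_k$, so this gap remains at least $s_k/(2N)$. By (4.2),

$$E\Psi(z^{(k+1)N})\le E\Psi(z^{kN})+4\gamma^3-\frac{\gamma\,Es_k^2}{32N^3D}.$$

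Sum over $k<K$, using $0\le\Psi\le1$ and the fact that $s_k$ is nonincreasing. □

**4.2. Boundedness and the critical stepsize.** Put

$$\ell=\log(1/\gamma),\qquad \alpha=\gamma/N,\qquad \sigma=\sqrt{\gamma\ell},\qquad \theta=\frac1{100(1+L)}.$$

Let $\kappa=\sigma$ under (R) and $\kappa=\gamma$ under (S).

LEMMA 4.3. *There are $C_1,C,c>0$ such that the following holds if $\gamma\le c$ and $\kappa\sigma\ell D\le c$. Let*

$$M=N\lceil C_1(D+\ell)/\gamma\rceil,\qquad R=3\|Q^0\|+\gamma M\|g\|/\theta .$$

*Then there is a stopping time $\nu\in\{N,2N,\dots,M\}$ with*

$$P(\nu=M)\ge\tfrac12,\qquad \max_{n\le\nu}\|Q^n\|\le CR,\qquad E\|Q^\nu\|\le R/6 .$$

*Proof.* We choose $C_1$ large and then $c$ small. The constants $C$ below depend on neither choice. We may assume $R>0$, $\ell\ge1$, and $M\le\gamma^{-3}$. Note that $\|g\|\le R$.

For a sequence $a$, write

$$\nabla a_k=a_{k+1}-a_k,\qquad\langle a\rangle_n=\sum_{k<n}\alpha(1-\alpha)^{n-1-k}a_k .$$

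Let $B_n=\sum_{k<n}(e_{Y_k}-e/N)$ and $B^*_k=B_{k+1}$. Under (S), $\|B_n\|\le1$. With products taken componentwise, summation by parts gives

$$
\begin{aligned}
\langle\nabla a\rangle_n&=\alpha\big(a_n-(1-\alpha)^na_0-\langle a\rangle_n\big),\\
\langle a\nabla B\rangle_n&=\alpha\big(a_nB_n-\langle aB\rangle_n\big)-\langle B^*\nabla a\rangle_n .
\end{aligned}\tag{4.3}
$$

Following [1, Lemma 3.3], we separate out the accumulated offset. Let

$$\lambda_n=f(Q^n),\qquad\Lambda_n=\alpha\sum_{k<n}\lambda_k,\qquad y^n=Q^n+\Lambda_ne.$$

Then $\lambda_n=f(y^n)-\Lambda_n$ and $\Lambda_n=\langle f(y)\rangle_n$. Let $\tau$ be the first $n$ with $\|y^n\|>R$. For $n<\tau$, both $\|Q^n\|$ and $|\delta_n|$ are at most $CR$. Let $\nu$ be the least multiple of $N$ not below $\min(\tau,M)$. Each update increases the norm by at most $C\gamma(\|Q^n\|+\|g\|)$, so $\max_{n\le\nu}\|Q^n\|\le CR$.

Suppose $d_k$ are scalar or $\mathbb R^N$-valued martingale differences with deterministic bounds $\|d_k\|\le b_k$. By (A.4) and a union bound, outside an event of probability $2N\gamma$,

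$$
\|\langle d\rangle_n\|\le3\sigma\langle b^2\rangle_n^{1/2}\quad\text{for all }n\le M.\tag{4.4}
$$

We apply (4.4) to at most three sequences, each set to zero from time $\tau$ on. Let $\Omega_0$ be the event that all these bounds hold, so that $P(\Omega_0)\ge1-6N\gamma$. In the first three steps we work on $\Omega_0$, with $n\le M$ and $n<\tau$.

*Step 1: the offset is small.* Let $\tilde\delta_n=\delta_n-h(Q^n)(Y_n)$. This has conditional mean zero given $Y_n$ and the past. Put

$$\zeta_n=N\delta_ne_{Y_n}-h(Q^n)=N\tilde\delta_ne_{Y_n}+Nh(Q^n)\nabla B_n .$$

Under (R), $\zeta_n$ is a martingale difference and (4.4) applies. Under (S), apply (4.4) to the first summand and (4.3) to the second, noting that $h(Q^n)$ changes by at most $C\gamma R$ per update. In both cases $\|\langle\zeta\rangle_n\|\le C\sigma R$.

As in [14] and [6], subtract the averaged noise and set $x^n=y^n-\langle\zeta\rangle_n$. Then

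$$x^{n+1}=(1-\alpha)x^n+\alpha Ty^n .$$

Lemma 4.1 applies with $G=(1-\alpha)I+\alpha T$, $v=C\alpha R$, and $\delta=C\alpha\sigma R$. Define

$$r_n=R\ell\Big(\sigma+\frac1{1+\alpha n}\Big).$$

We obtain

$$
\|y^n-y^k\|\le C\big(1+\alpha(n-k)\big)r_n,\qquad k\le n.\tag{4.5}
$$

(For $\alpha n\le1$ this is trivial, as $r_n\ge R/2$.) Now

$$\lambda_n=f(y^n)-\langle f(y)\rangle_n,\qquad Ty^n-x^n=Ty^n-(1-\alpha)^ny^0-\langle Ty\rangle_n .$$

The weights in $\langle\cdot\rangle_n$ sum to $1-(1-\alpha)^n$, and $h(Q^n)=Ty^n-y^n-\lambda_ne$. Summing (4.5) against these weights therefore gives

$$
|\lambda_n|+\|h(Q^n)\|\le C_2r_n ,\tag{4.6}
$$

where $C_2$ depends only on $N$ and $L$. Since $r_k\le(1+\alpha(n-k))r_n$, we also have $\langle r\rangle_n\le Cr_n$ and $\langle r^2\rangle_n\le Cr_n^2$.

*Step 2: the uneven part of the offset is smaller still.* Let $W^n=N\langle\lambda\nabla B\rangle_n$. We claim that

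$$
\|W^n\|\le C\kappa r_n .\tag{4.7}
$$

Under (R), this follows from (4.6) and from (4.4) applied to $\lambda_k\nabla B_k\,I\{|\lambda_k|\le C_2r_k\}$.

Under (S), let $w_k$ be the right partial derivative of $f$ at $Q^k$ in coordinate $Y_k$, so that $|w_k|\le L$. By concavity,

$$\nabla\lambda_k=\gamma w_k\delta_k-\psi_k,\qquad\psi_k\ge0 .$$

Both $w_k$ and $B_k^*$ are known before $\xi_k$ is drawn. Apply (4.4) to $w_k\tilde\delta_k$ and $B_k^*w_k\tilde\delta_k$, and use (4.6). This gives

$$|\langle w\delta\rangle_n|+\|\langle B^*w\delta\rangle_n\|\le Cr_n .$$

By (4.3) and (4.6), $|\langle\nabla\lambda\rangle_n|\le C\gamma r_n$. Hence $\langle\psi\rangle_n\le C\gamma r_n$. Because $\psi\ge0$ and $\|B^*_k\|\le1$, it follows that $\|\langle B^*\nabla\lambda\rangle_n\|\le C\gamma r_n$. The second identity in (4.3) now proves (4.7).

*Step 3: comparison.* Let $z^0=Q^0$ and $z^{n+1}=G_n(z^n)$. From (2.1),

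$$y^{n+1}+W^{n+1}=G_n(y^n)+(1-\alpha)W^n+\gamma g(Y_n,\xi_n)e_{Y_n}.$$

The right side differs from $G_n(y^n+W^n)$ by at most $\gamma(3\|W^n\|+\|g\|)$. Nonexpansiveness and (4.7) give

$$
\begin{aligned}
\|y^n-z^n\|&\le\|W^n\|+3\gamma\sum_{k<n}\|W^k\|+\gamma M\|g\|\\
&\le C\kappa\ell(\sigma\alpha M+\ell)R+\theta R\le2\theta R .
\end{aligned}\tag{4.8}
$$

For the last inequality we used $\alpha M\le2C_1(D+\ell)$, the hypothesis $\kappa\sigma\ell D\le c$, and the fact that $\kappa\ell^2\to0$ as $\gamma\to0$.

*Step 4: contraction.* Since $\|z^n\|\le R/3$, (4.8) gives $\|y^n\|\le R/2$. Hence $\|y^{n+1}\|\le R/2+C\gamma R\le R$. By induction, $\tau>M$ and $\nu=M$ on $\Omega_0$.

Assumption 2.1 implies $\|Q\|\le|f(Q)|+(1+L)\operatorname{sp}(Q)$. By (4.6) and (4.8), on $\Omega_0$,

$$\|Q^M\|\le CR(\ell\sigma+1/C_1)+(1+L)\operatorname{sp}(z^M)+R/25 .$$

Lemma 4.2 gives $E\operatorname{sp}(z^M)\le CR(1/C_1+\gamma^2D)^{1/2}$, and $\gamma^2D\le c$. The complement of $\Omega_0$ contributes at most $C\gamma R$ to $E\|Q^\nu\|$. Taking $C_1$ large and then $c$ small yields $E\|Q^\nu\|\le R/6$. □

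THEOREM 4.4. *Consider a communicating problem and an offset satisfying Assumption* 2.1. *There are $c,C>0$, depending only on $N$ and $L$, such that if*

$$
\gamma\le\frac c{D\log^2(2D)}\ \text{ under (R)},\qquad\text{or}\qquad \gamma\le\frac c{D^{2/3}\log(2D)}\ \text{ under (S)},
$$

*then for all costs, all $Q^0$, and all $n$,*

$$E\|Q^n\|\le C\exp\Big(-\frac{c\gamma n}{D+\ell}\Big)\|Q^0\|+C(D+\ell)\|g\| .$$

*Proof.* The quantity $\kappa\sigma\ell D$ equals $\gamma\ell^2D$ under (R) and $(\gamma\ell)^{3/2}D$ under (S). Thus Lemma 4.3 applies when $c$ is small.

Apply the lemma repeatedly, conditionally on the past, to obtain stopping times $0=\nu_0<\nu_1<\cdots$. With $X_k=\|Q^{\nu_k}\|$ and $K=C(D+\ell)\|g\|$, the conditional mean of $X_{k+1}$ is at most $X_k/2+K$. Between $\nu_k$ and $\nu_{k+1}$ the norm is at most $C(X_k+K)$.

Each gap $\nu_{k+1}-\nu_k$ is at most $M$, and equals $M$ with conditional probability at least $1/2$. So any $M$ consecutive times contain on average at most two of the $\nu_k$. With $b=(3/2)^{1/M}$, this gives $\sum_kE[b^{\nu_k};\nu_k\le n]\le6b^n$. The finite sum $\Sigma=\sum_kE[b^{\nu_k}X_k;\nu_k\le n]$ therefore satisfies

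$$\Sigma\le X_0+\tfrac34\Sigma+9Kb^n .$$

Finally, the last $\nu_k\le n$ exceeds $n-M$. Hence

$$E\|Q^n\|\le C(b^{-n}\Sigma+K)\le C(b^{-n}X_0+K).\qquad\square$$

Fix $N\ge4$, $L\ge1$, and a schedule type. Consider all problems with at most $N$ pairs and diameter at most $D$, all offsets satisfying Assumption 2.1, all initial values, and all schedules of that type. Let $\gamma^*(D)$ be the supremum of those $\bar\gamma\le1$ such that every $\gamma\le\bar\gamma$ gives $\sup_nE\|Q^n\|<\infty$ in all these cases.

COROLLARY 4.5. *For $D\ge2$,*

$$
\frac c{D\log^2(2D)}\le\gamma^*(D)\le\frac CD\quad\text{under (R)},
$$
$$
\frac c{D^{2/3}\log(2D)}\le\gamma^*(D)\le\frac C{D^{2/3}}\quad\text{under (S)}.
$$

*Here $C$ is absolute, and $c$ depends only on $N$ and $L$.*

*Proof.* Combine Theorem 4.4 with Theorem 3.4 for $p=p_{1/D}$. □

## 5. Conclusions.

Equal update frequencies give asynchronous RVI Q-learning the same ODE as the synchronous algorithm, but they do not make any constant stepsize safe, even with two states. The diminishing stepsize of [1] eventually falls below a threshold that depends on the unknown model. For boundedness in mean on communicating problems of bounded size, we have determined the worst-case threshold up to logarithmic factors. Several questions remain.

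(i) Under random updates we have proved divergence in mean only. We do not know whether the example also diverges almost surely.

(ii) We have not determined whether the logarithms in Corollary 4.5 are needed, or how the threshold behaves when $N$ grows with $D$.

(iii) The example uses unequal numbers of actions, or else simultaneous updates of duplicate actions. With a common action set and single random updates, the threshold may be larger. Also, Theorem 4.4 does not cover unichain problems of infinite diameter.

## Appendix.

We record the inequalities used above. For a nonnegative random variable $Z$ with $0<EZ^4<\infty$, the Hölder and Paley–Zygmund inequalities give

$$
EZ\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}},\qquad P\big(Z\ge\tfrac12EZ\big)\ge\frac{(EZ)^2}{4EZ^2}.\tag{A.1}
$$

Suppose $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $b$. The Efron–Stein inequality [5] gives

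$$\operatorname{Var}Z\le nb^2.\tag{A.2}$$

Let $M_0=0,M_1,\dots,M_n$ be a real martingale, with square function $\mathcal S=\big(\sum_{k<n}(M_{k+1}-M_k)^2\big)^{1/2}$. Burkholder's weak type inequality [8] states that

$$tP(\mathcal S>t)\le3E|M_n|,\qquad t>0.\tag{A.3}$$

If $|M_{k+1}-M_k|\le b_k$ for constants $b_k$, the Azuma–Hoeffding inequality states that

$$P(|M_n|>t)\le2\exp\Big(-\frac{t^2}{2\sum_{k<n}b_k^2}\Big).\tag{A.4}$$
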